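# Sparse Group Covers with Bounded Groups: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of capturing as much of a signal as possible with a union of groups that has at most $K$ variables. We ask how much an efficient algorithm can gain from the overlaps when every group has at most $\Delta$ variables. Ignoring the overlaps gives an approximation factor of about $1/\Delta$. We show that, for every fixed $\Delta\ge3$, the best factor is exactly $1/(\Delta-1)$: a greedy algorithm that adds stars of groups attains it, and no polynomial-time algorithm achieves a larger constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the output may have $\beta K$ variables, with $1\le\beta\le\Delta-2$, the threshold is $\beta/(\Delta-1)$. Finally, any fixed $\beta>\Delta-1+e^{-(\Delta-1)(\Delta-2)/2}$ suffices to match the $K$-sparse optimum in polynomial time. Under the same complexity assumption, no $\beta<\Delta-1$ allows even a constant-factor approximation of the residual.**

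## I. Introduction

Overlapping groups are a standard way of describing which coefficients of a signal tend to be active together. Recovery under such a model relies on projecting onto it, which is NP-hard in general [2]. Approximate projections are often enough, even when they return a somewhat larger support. They come in two kinds: head approximations control the captured weight, and tail approximations control the residual [3].

Satpathi, Baldassarre and Cevher [1] formulated the $K$-sparse group-cover problem, in which the budget counts the covered variables and not the groups. They solved it exactly for acyclic structures. For general structures they adapted a greedy algorithm of Iyer and Bilmes [4], and they proposed a second one, based on the ratio of gain to cost, whose approximation factor they left open.

With this budget, overlaps are a resource, because a variable shared by many selected groups is paid for once. If groups have at most $\Delta$ variables, covering a large coefficient costs at most $\Delta$ units of budget, while an optimal cover may pay little more than one unit per large coefficient. How much of this saving can an efficient algorithm find?

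Neighboring problems have been studied with other parameters. Set-union knapsack, where profits are attached to the groups, has a greedy guarantee in terms of the number of groups per variable [5]. Red-blue set cover has guarantees and hardness results that grow with the size of the instance [6], [7]. We are not aware of an earlier bound in terms of $\Delta$ for sparse group covers, other than the elementary factor of about $1/\Delta$.

In this paper, we show that in the worst case an efficient algorithm can save one variable per group and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no more. We first show that both algorithms of [1] have factor $1/\Delta$ for large $K$. For $\Delta\ge3$, we then give an algorithm with factor $1/(\Delta-1)$. For fixed $\Delta\geq 3$, a second algorithm matches the optimum with slightly more than $(\Delta-1)K$ variables. Lastly, we prove the hardness bounds, starting from a theorem of Minzer and Zheng [8], [9] on constraint satisfaction.

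## II. Foundations

### A. Notation and basics

A group structure is a collection of $M$ subsets of $[N]=\{1,\dots,N\}$ whose union is $[N]$. Throughout, every group has at most $\Delta$ variables, and we write
$$d:=\Delta-1 .$$
A **cover** is a union of groups, possibly empty. Two distinct variables are **adjacent** if some group contains both.

Variable $i$ has a weight $w_i\ge0$, for instance $|x_i|^p$ for a signal $\mathbf x$. For $X\subseteq[N]$ and $\tau\ge0$, we define the weight of $X$ and its excess over $\tau$ as
$$w(X)=\sum_{i\in X}w_i,\qquad b_\tau(X)=\sum_{i\in X}\max\{w_i-\tau,0\}.$$

### B. The K-sparse group-cover problem

For a positive integer $K$, the problem is to find a cover attaining
$$\mathrm{OPT}(K)=\max\{w(C): C\text{ is a cover},\ |C|\le K\}. \tag{1}$$
Its relaxation in [1] maximizes $w(C)-\lambda|C|$ for a given $\lambda\ge0$. Our main results are the following.

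**Theorem 1.** *Let $\Delta\ge3$, and let $B$ be an integer with $K\le B\le(\Delta-2)K$. A deterministic algorithm finds a cover $C$ with*
$$|C|\le B,\qquad w(C)\ge \frac{B}{dK}\,\mathrm{OPT}(K).$$
*It runs in polynomial time for fixed $\Delta$. When $B=K$, it does so even if $\Delta$ is part of the input.*

**Theorem 2.** *Fix $\Delta\ge3$ and $\epsilon>0$, and let $\beta_0=d+e^{-d(d-1)/2}+\epsilon$. A deterministic polynomial-time algorithm finds a cover $C$ with*
$$|C|\le\beta_0K,\qquad w(C)\ge\mathrm{OPT}(K).$$
*Given an integer $B\ge K$, it also finds a cover of size at most $B$ and weight at least $\min\{1,\frac{B-d}{\beta_0K}\}\,\mathrm{OPT}(K)$.*

**Theorem 3.** *Fix $\Delta\ge3$, $\beta\ge1$, $c\ge1$ and $\epsilon>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Even for weights in $\{0,1\}$, no randomized polynomial-time algorithm provides, with probability $2/3$, any one of the following guarantees for its output cover $C$:*

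1) *$|C|\le\beta K$ and $w(C)\ge(\beta/d+\epsilon)\,\mathrm{OPT}(K)$;*
2) *$|C|\le\beta K$ and $w([N]\setminus C)\le c\,\big(w([N])-\mathrm{OPT}(K)\big)$, where $\beta<d$;*
3) *given $\lambda$, $\;w(C)-\lambda|C|\ge(1/d+\epsilon)\,w(O)-\lambda|O|$ for every cover $O$.*

For example, for groups of five variables the best factor for (1) is $1/4$. The threshold on $\beta$ for constant-factor tail approximation lies between $4$ and $4.0025$.

Theorem 1 cannot extend to $\Delta=2$ unless $\mathrm P=\mathrm{NP}$, since it would then solve (1) exactly. Indeed, given a set cover instance with $n$ elements, give weight one to the elements and weight zero to the sets, and let the groups be the incident element–set pairs. Then $\mathrm{OPT}(n+k)=n$ if and only if $k$ sets suffice.

### C. The known greedy algorithms

Both algorithms of [1] repeatedly add a group that fits in the budget. If $Y\ne\emptyset$ is the set of variables that a group would newly cover, the **gain rule** maximizes $w(Y)$ and the **ratio rule** maximizes $w(Y)/|Y|$.

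**Proposition 4.** *Both rules return weight at least $(1/\Delta-1/K)\,\mathrm{OPT}(K)$. For neither rule can $1/\Delta$ be replaced by a larger constant.*

*Proof.* We may assume $K\ge\Delta$. Let $C$ be the cover produced by the steps that start with at least $\Delta$ units of budget left. If $C=[N]$ we are done. Otherwise $|C|>K-\Delta$. Let $\tau$ be the largest weight outside $C$, so that $\mathrm{OPT}(K)\le\tau K+b_\tau(C)$.

In each of these steps every group fits. If $\mu\ge\tau$ is the largest weight uncovered before the step, both rules give
$$w(Y)\ge\mu|Y|/\Delta\ge\big(\tau|Y|+b_\tau(Y)\big)/\Delta .$$
Summing yields $w(C)\ge(\tau(K-\Delta)+b_\tau(C))/\Delta$, which proves the bound.

For tightness, let $\Delta$ divide $K$. Take $K$ groups that share $d$ variables of weight zero and each have one private variable of weight one. Add $K/\Delta$ disjoint groups of $\Delta$ new variables, each group of total weight $1+\epsilon$. Both rules select exactly the latter groups, whereas $\mathrm{OPT}(K)\ge K-d$. Now let $K\to\infty$ and $\epsilon\to0$. ∎

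The gain rule also loses a factor of order $\Delta$ on regular trees, where a group is a node with its ancestors. Consider the complete binary tree with leaves at depth $2k$, for $k\ge2$. Below each node of depth $k$, give one leaf weight two. Below one such node, give the other leaves weight one. All remaining weights are zero. For $K=2^{k+1}+k-1$ we have $\mathrm{OPT}(K)\ge2^k$.

The rule takes leaves of weight two as long as one fits, paying at least $k+1$ for each. It cannot afford all of them, so afterwards at most $2k$ units remain. Its weight is therefore at most $2K/(k+1)+4k=\mathcal O(2^k/k)$. Hence the factor $1-1/e$ stated for trees in [1] does not hold.

## III. A Star Greedy Algorithm

### A. Description

Our algorithm adds several groups through a common variable at once, and scores them as if the common variable were as expensive as each of the variables it serves. Greedy selection of stars is classical in facility location [10]. Overcharging costs is the idea behind the cost-scaled greedy algorithm of [11].

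The algorithm starts from a cover $C_0$ with $|C_0|\le B$. Given the current cover, two kinds of moves are available.

1) *Single move.* Choose an uncovered variable $i$ that lies in a group with at most $d$ uncovered variables, and add that group. The **score** is $w_i$.
2) *Star move.* Choose an uncovered **hub** $h$ and a non-empty set $J$ of uncovered **leaves** adjacent to $h$. For each leaf in turn, add a group that contains it and $h$. The score is the mean weight of $J\cup\{h\}$.

The algorithm always makes a move of maximum score. It stops when everything is covered, or just before the first group that would take the size of the cover above $B$. In the latter case we call the last move **interrupted**. Some move is available as long as a variable is uncovered.

We can assume that every leaf of a selected star weighs at least its score. If $|J|\ge2$, removing a lighter leaf would raise the score. If $|J|=1$, we let the lighter of the two variables be the hub. Note also that the first $t$ groups of a star contain at most $1+dt$ variables.

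For a given hub and a given $|J|$, the best leaves are the heaviest uncovered neighbors. A run therefore takes time polynomial in $M$ and $N$.

### B. Analysis

**Lemma 5.** *If no move available at the cover $C$ has score above $\tau$, then $w(O\setminus C)\le\tau|O\setminus C|$ for every cover $O$.*

*Proof.* Consider the adjacency graph on $O\setminus C$. An isolated vertex lies in a group contained in $O$, and it is the only uncovered variable of that group. It thus defines a single move and weighs at most $\tau$. A minimal edge cover of the other vertices partitions them into stars. Each of these defines a star move, so its mean weight is at most $\tau$. ∎

**Lemma 6.** *If a completed move has score at least $\tau\ge0$, the set $Y$ that it newly covers satisfies*
$$w(Y)\ge\frac{\tau}{d}|Y|+\Big(1-\frac1d\Big)b_\tau(Y).$$

*Proof.* We have the identity
$$w(Y)-\Big(1-\frac1d\Big)b_\tau(Y)=\frac{w(Y)}d+\Big(1-\frac1d\Big)\sum_{i\in Y}\min\{w_i,\tau\}. \tag{2}$$
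For a single move, the right side is at least $\tau$, and $|Y|\le d$. For a star move, $w(Y)\ge\tau(|J|+1)$ and every leaf weighs at least $\tau$. The right side of (2) is then at least
$$\frac{\tau(|J|+1)}d+\Big(1-\frac1d\Big)\tau|J|=\frac\tau d\,(1+d|J|)\ge\frac\tau d|Y|. \qquad∎$$

**Lemma 7.** *Let $O$ be a cover with $O':=O\setminus C_0\ne\emptyset$. The output $C$ satisfies*
$$w(C\setminus C_0)\ge\min\Big\{\frac{B-|C_0|-d}{d\,|O'|},\ 1-\frac1d\Big\}\,w(O').$$

*Proof.* The claim is clear if $C=[N]$ or $B-|C_0|-d<0$. Otherwise, let $C_1$ be the cover at the start of the interrupted move. Let $\tau$ be the smallest score of a selected move, including the interrupted one, and set $b=b_\tau(C_1\setminus C_0)$.

Let $C_\tau$ be the cover at the start of a selected move of score $\tau$, so that $C_0\subseteq C_\tau\subseteq C_1$. Lemma 5 applies at $C_\tau$ and bounds the weight of $O\setminus C_\tau$. The rest of $O'$ lies in $C_1\setminus C_0$. Hence
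$$w(O')\le\tau|O'|+b. \tag{3}$$

Suppose that the interrupted move added $t\ge0$ groups. It gained weight at least $t\tau$. Since the next group did not fit, $|C_1|+1+d(t+1)\ge B+1$, that is, $|C_1|+dt\ge B-d$. Applying Lemma 6 to all completed moves, we obtain
$$w(C\setminus C_0)\ge\frac\tau d\,(B-|C_0|-d)+\Big(1-\frac1d\Big)b. \tag{4}$$
The claim follows by comparing (3) and (4) term by term. ∎

With $C_0=\emptyset$, the order in which groups are added does not depend on $B$. A single run thus approximates the whole Pareto frontier: it gives nested covers $C_B$ with $|C_B|\le B$ and
$$w(C_B)\ge\min\Big\{\frac{B-d}{dK},\,1-\frac1d\Big\}\mathrm{OPT}(K)\qquad\text{for all }B,K .$$
We remove the additive loss by partial enumeration, as in [12].

*Proof of Theorem 1.* Let $\beta=B/K\in[1,d-1]$ and $j=\lceil d/(d-\beta)\rceil$. Then $j\le d$, and $j=2$ when $\beta=1$. Run the algorithm from every union $C_0$ of at most $j$ groups with $|C_0|\le B$, and return the heaviest output.

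Let $O$ attain $\mathrm{OPT}(K)$. If $O$ is one of the starting covers, we are done. Otherwise $|O|>j$. Choose $C_0$ by covering the $j$ heaviest variables of $O$ with groups contained in $O$. Then $O'=O\setminus C_0$ is non-empty and $w(O')/|O'|\le w(C_0)/j$. Moreover, $B-|C_0|\ge\beta(K-|C_0|)\ge\beta|O'|$. Since $\beta/d\le1-1/d$, Lemma 7 gives
$$w(C)\ge w(C_0)+\Big(\frac\beta d-\frac1{|O'|}\Big)w(O')\ge\Big(1-\frac1j\Big)w(C_0)+\frac\beta d\,w(O').$$
By the choice of $j$, this is at least $(\beta/d)\,w(O)$. ∎

### C. Relaxation

For the relaxed problem, start from $C_0=\emptyset$, ignore the budget, and stop when no score exceeds $\tau=d\lambda$. Lemma 5 gives $b_\tau(C)\ge w(O)-\tau|O|$ for every cover $O$. For $\Delta\ge3$ we have $1-1/d\ge1/d$, so Lemma 6 yields
$$w(C)-\lambda|C|\ge b_\tau(C)/d\ge w(O)/d-\lambda|O| .$$
This matches part 3 of Theorem 3.

## IV. Matching the Optimal Weight

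To prove Theorem 2, we replace the weights by quotas on a few classes of variables, in the manner of linear grouping [13]. We then fill the quotas greedily, as in submodular set cover [14]. A first phase that selects pairs saves enough budget to pay for almost all the hubs used later.

### A. The algorithm

Order the variables so that $w_1\ge\dots\ge w_N$, and let $q=\lfloor\epsilon K/\Delta\rfloor$. If $q=0$, then $K$ is bounded and we solve (1) by enumeration. Otherwise, let $O$ attain $\mathrm{OPT}(K)$ and let $k=|O|$.

We can split $[N]$ into at most $2\Delta/\epsilon+1$ intervals $V_i$ whose **quotas** $k_i=|O\cap V_i|$ are at most $q$. The algorithm tries all the polynomially many choices of intervals and of quotas $k_i\le|V_i|$. It keeps the heaviest output that respects the size bound, so it suffices to analyze the correct choice.

Call a set **admissible** if it has at most $k_i$ variables in each $V_i$, and **full** if it has exactly $k_i$ in each. The set $O$ is full. Any admissible set can be completed to a full one with variables from any given full set.

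We grow an admissible set $A$, initially empty, together with a cover containing it. Every step has a **charge**, which bounds the size of the union of the groups that it adds.

1) *Pairs.* While two adjacent variables outside $A$ can be added with $A$ remaining admissible, add them, with a group containing both. The charge is $d+1$.
2) *Completion.* Repeat the following until $A$ is full. If a variable of a group of size at most $d$ can be added to $A$, add it with that group, at charge $d$. Otherwise make a *star step*: choose a variable $h$ and a set $J$ of its neighbors outside $A$, with $A\cup J$ admissible and $|J|$ as large as possible. Add $J$ to $A$ and, for each variable of $J$, add a group containing it and $h$. The charge is $1+d|J|$.
3) *Padding.* Let $T$ consist of the first $q$ variables outside $A$, or of all of them if there are fewer. Cover each with one group, at charge $d+1$.

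### B. Proof of Theorem 2

*a) Weight:* At the end, $A$ and $O$ have the same number of variables in every $V_i$. Hence, for every $t\in[N]$,
$$|O\cap[t]|\le\min\{t,\ |A\cap[t]|+q\}=|(A\cup T)\cap[t]| .$$
Since the weights are sorted and non-negative, $w(A\cup T)\ge w(O)$.

*b) Size:* Suppose that the first phase selects $\nu$ pairs, forming the set $A_1$. Complete $A_1$ to a full set with $P\subseteq O\setminus A_1$. Then $|O\setminus P|=2\nu$. No two variables of $P$ are adjacent, since the first phase has ended.

Consider a star step, and let $\rho=k-|A|\geq 1$. As $A\supseteq A_1$, we can complete $A$ to a full set with some $P'\subseteq P$ of size $\rho$. No variable of $P'$ lies in a group of size at most $d$. Each therefore lies in a group of size $d+1$ contained in $O$, and so has at least $d$ neighbors in $O\setminus P$. In particular $\nu>0$, and some variable of $O\setminus P$ has at least $d\rho/(2\nu)$ neighbors in $P'$.

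With $y=2\nu/d\le K$, a star step thus reduces $\rho$ by at least $\max\{1,\rho/y\}$. The number of star steps is at most
$$\int_0^K\frac{\mathrm d\rho}{\max\{1,\rho/y\}}=y\Big(1+\ln\frac Ky\Big)\le ay+Ke^{-a}$$
for any real $a$, where we used $1+\ln z\le z$ with $z=Ke^{-a}/y$. Take $a=d(d-1)/2$, so that $ay=(d-1)\nu$. The resulting bound $(d-1)\nu+Ke^{-a}$ also holds when there is no star step. The total charge is therefore at most
$$(d+1)\nu+d(k-2\nu)+(d-1)\nu+Ke^{-a}+\Delta q=dk+Ke^{-a}+\Delta q\le\beta_0K .$$

*c) Other budgets:* Let the value of a step be the weight of the variables that it puts in $A\cup T$. Replay the steps in decreasing order of value per unit charge, as long as the charges sum to at most $B$. If all steps fit, we are done. Otherwise let $r$ be the budget left at the first step that does not fit.

If this is not a star step, then $r\le d$. If it is a star step, cover the $t=\max\{0,\lfloor(r-1)/d\rfloor\}$ heaviest variables of $J$. This fits in the budget and gains at least the value of $dt\ge r-d$ units of charge at the rate of that step. In both cases we collect at least the value of the best $B-d$ units of charge, out of at most $\beta_0K$ units whose total value is at least $\mathrm{OPT}(K)$. ∎

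## V. Hardness of Approximation

### A. From constraint satisfaction to group covers

An $r$-CSP over the alphabet $[R]$ consists of $n$ unknowns and a list of constraints, each on at most $r$ unknowns, with a probability distribution on the list. Its value is the maximum, over assignments, of the probability that a random constraint is satisfied. We use the following result.

**Theorem 8** ([8] for $r=2$, [9] in general)**.** *For every $r\ge2$ and $\delta>0$, there are arbitrarily large $R$ for which it is NP-hard to distinguish $r$-CSPs over $[R]$ of value at least $1-\delta$ from those of value at most $R^{-(r-1-\delta)}$.*

We turn constraints into variables of weight one and labels into variables of weight zero, as is usual for red-blue set cover [6]. We also keep only a linear number of randomly sampled constraints. Such sampling is the standard route to hardness for bounded-degree problems [15]–[18], and it gave the asymptotically optimal hardness of set packing in [18]. Here the union bound runs over sets of labels of every size. It converts the exponent $r-1$ into a price of $r-1$ labels for each covered constraint.

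**Theorem 9.** *Fix $\Delta\ge3$ and $0<\eta<1$. For weights in $\{0,1\}$ with $w([N])\le K$, it is NP-hard under randomized reductions to distinguish between the following cases:*

- *(Yes) $\mathrm{OPT}(K)\ge(1-\eta)K$;*
- *(No) every cover $C$ satisfies $w(C)\le|C|/d+\eta K$.*

*Proof.* Set
$$\delta=\eta/3,\qquad \gamma=\lceil(d+1)/\delta^2\rceil,\qquad L=\lceil2d\gamma/\delta\rceil .$$
Apply Theorem 8 with $r=d$ and with $R$ such that $R^\delta\ge\max\{L^d,12\}$. Given a CSP with $n$ unknowns, let $m=\gamma n$ and $K=m+(d+1)n\le(1+\delta^2)m$.

*a) Construction:* If the unknown $v$ occurs in a random constraint with probability $p_v$, create $\lceil np_v\rceil$ **copies** of $v$. There are $n'\le(d+1)n$ copies in all. A **sample** is a random constraint together with an independent uniform copy of each of its unknowns. Any given copy occurs in a sample with probability at most $1/n$. Draw $m$ independent samples.

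Create a variable of weight one for each sample. Create a variable of weight zero, called a **label**, for each pair of a copy and a letter of $[R]$. For each sample and each satisfying assignment of its constraint, form a group from the variable of the sample and the corresponding labels of its copies. Discard the variables that lie in no group. Groups have at most $d+1=\Delta$ variables, and the total weight is at most $m\le K$.

*b) Value at least $1-\delta$:* Fix an optimal assignment. By Hoeffding's inequality, it satisfies at least $(1-2\delta)m$ samples, except with probability $e^{-2\delta^2m}\le e^{-6}$. The corresponding groups use at most one label per copy. Their union therefore has size at most $m+n'\le K$ and weight at least $(1-2\delta)m\ge(1-\eta)K$.

*c) Value at most $R^{-(d-1-\delta)}$:* A set $\Lambda$ of labels is **thin** if it has at most $L$ labels of each copy. It **supports** a sample if it contains all the labels of one of the groups of that sample. We claim that, with probability at least $9/10$, both of the following hold:

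- (i) for every set $Z$ of at most $\delta n$ copies, at most $2\delta m$ samples use a copy in $Z$;
- (ii) every thin set $\Lambda$ supports at most $(|\Lambda|+3\delta m)/(d-1)$ samples.

A sample meets a given $Z$ with probability at most $\delta$. By Hoeffding's inequality and a union bound, (i) fails with probability at most $2^{n'}e^{-2\delta^2m}\le e^{-(d+1)n}\le e^{-3}$.

For (ii), fix a thin set $\Lambda$ of size $s$, and let $\pi$ be the probability that it supports a sample. Form a random assignment as follows. Independently for each unknown, choose a uniform copy and then a uniform letter among the labels of that copy in $\Lambda$, using an arbitrary letter if there is none. This satisfies a random constraint with probability at least $\pi L^{-d}$. Hence
$$\pi\le L^dR^{-(d-1-\delta)}\le R^{-(d-1-2\delta)} .$$
Let $t$ be the least integer with $(d-1)t>s+3\delta m$. If $t>m$, then $\Lambda$ cannot violate (ii). Otherwise it does so with probability at most
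$$\binom mt\pi^t\le2^mR^{-(d-1)t+2\delta m}\le2^mR^{-s-\delta m}.$$
There are at most $(n'R)^s/s!$ sets of $s$ labels. Summing over $s$, (ii) fails with probability at most
$$e^{n'}\,2^mR^{-\delta m}\le(2e/12)^m\le2^{-m}.$$
Since $m\ge27$, the claim follows.

Now assume (i) and (ii), and let $C$ be a cover. If $|C|\ge dK$, then $w(C)\le K\le|C|/d$. Otherwise $|C|<2dm$, so at most $2dm/L\le\delta n$ copies have more than $L$ labels in $C$. Let $\Lambda$ be the set of labels in $C$ of the other copies. It is thin, and $|\Lambda|\le|C|-w(C)$.

Every sample variable in $C$ lies in a group contained in $C$. By (i), $\Lambda$ thus supports at least $w(C)-2\delta m$ samples. By (ii),
$$(d-1)\big(w(C)-2\delta m\big)\le|C|-w(C)+3\delta m .$$
Rearranging gives $d\,w(C)\le|C|+(2d+1)\delta m$, and hence $w(C)\le|C|/d+\eta K$. ∎

### B. Proof of Theorem 3

We show that, for small enough $\eta$, each of the three guarantees produces on a Yes instance a cover with
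$$w(C)-|C|/d>\eta K. \tag{5}$$
Inequality (5) is easy to test and fails for every cover of a No instance. By Theorem 9, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

1) The left side of (5) is at least $(\beta/d+\epsilon)(1-\eta)K-\beta K/d$.
2) The optimal residual is at most $\eta K$, and $w([N])\ge(1-\eta)K$. The left side is therefore at least $(1-\eta-c\eta)K-\beta K/d$.
3) Take $\lambda=1/d$ and let $O$ attain $\mathrm{OPT}(K)$. The left side is at least $(1/d+\epsilon)(1-\eta)K-K/d$.

As $\eta\to0$, the coefficients of $K$ in these bounds tend to $\epsilon$, $1-\beta/d$ and $\epsilon$, respectively. All three are positive, so (5) holds for small enough $\eta$. ∎

Theorems 1 and 3 determine the threshold for $1\le\beta\le\Delta-2$. For larger $\beta$ and large $K$, Theorems 2 and 3 determine the achievable fraction of $\mathrm{OPT}(K)$ up to a factor of $1+e^{-d(d-1)/2}/d$. We do not know whether this last term is necessary.
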